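# The Price of a Finite Forecast Horizon in Network Epidemic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a predictive epidemic controller loses, in the worst case, against a planner who knows the whole future. We treat networked compartmental models, including SIQR, in which every infected compartment has its own isolation rate, adjustable between sampling instants. The benchmark is any clairvoyant plan whose decay rate $\alpha$ and overshoot $C$ are certified by a time-varying weighted maximum norm, without counting on depletion of susceptibles. With exact forecasts and warning time $\tau$, one receding-horizon controller matches the benchmark's cost and guarantees the rate $\alpha-(\log C)/\tau$. A second keeps $C$ and $\alpha$ exactly, given actuator headroom $O(1/\tau)$. Its extra quadratic cost, per unit time and unit cost weight, is at most $\frac{\pi^2}{32}(\log C)^2/\tau^2$. Both guarantees are uniform in time and independent of the network. On linearized SIR networks with time-varying contacts, the rate loss is asymptotically unavoidable even with any fixed multiple of the budget, and $\pi^2/32$ is the smallest constant valid for all $C$ and $\tau$.

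## I. INTRODUCTION

When transmission is constant, the cheapest intervention with a prescribed decay rate solves a spectral optimization problem [2], [3]. When transmission changes, Model Predictive Control (MPC) lets the intervention follow a forecast [4], [5]. Talaei, Olshevsky, White, and Paschalidis [1] combine the two approaches. They make decay at rate $\alpha$ a hard requirement and enforce it by a spectral constraint at every stage.

The constant in their closed-loop decay bound can grow exponentially with the number of steps, and their time-uniform bound concerns a separate backup policy. The closed-loop cost is not compared with the infinite-horizon optimum. Simulations in [1] show that forecasts matter, and [6] studies the horizon length numerically. The underlying question is how much is lost by seeing only $H$ steps ahead when suppression must be guaranteed.

The published general theory known to us does not answer it. Averaging overlapping plans gives errors of order $1/H$ in online optimization [7]–[9]. Exponentially small errors are available for costs that are strongly convex in the state [10], [11]. Linearly discounted economic MPC has vanishing error under dissipativity and controllability assumptions [12]. Here the dynamics are bilinear and arbitrarily time-varying, the decay constraint is hard, and the effort cost has no curvature in the state.

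**Contributions.** Let $\Delta$ be the sampling period and $\tau=(H-1)\Delta$ the warning time. We compare with clairvoyant plans that carry a $(C,\alpha)$ certificate (Definition 1) and do not rely on depletion. Inputs may vary within a sampling period.

**(i)** At the benchmark's cost, the rate $\alpha-(\log C)/\tau$ is achievable on every network (Theorem 2). On linearized SIR networks with time-varying contacts, this loss is exact to first order in $1/\tau$ (Theorem 4).

**(ii)** At the benchmark's $C$ and $\alpha$, and with headroom $O(1/\tau)$ in the input and rate limits, the normalized extra quadratic cost is at most $\frac{\pi^2}{32}(\log C)^2/\tau^2$ (Theorem 3). On the same SIR class, as $H\to\infty$, the optimal constant is at least $1/8$ for every $C$ and tends to $\pi^2/32$ as $C\downarrow1$ (Theorem 5).

**(iii)** The order $\tau^{-2}$ is necessary on every fixed irreducible linearized network, in Perron-weighted units, when only a near-critical scalar transmission level is unknown (Theorem 6).

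Convexity in logarithmic coordinates comes from [2], [13], [14]. Averaging overlapping plans is due to [7], and Theorem 2 adapts that idea. The design of online algorithms from pathwise martingale inequalities follows [15], [16]. Our contributions are the controller in (ii), which treats successive plans as a martingale transform, and the lower bounds.

**Organization.** Sec. II gives the model, the certificate, and the controllers. Sec. III proves the guarantees, and Sec. IV the lower bounds. Sec. V discusses limitations.

## II. PROBLEM FORMULATION AND MPC DESIGN

### A. Networked Dynamics

The infected state $y\in\mathbb R^N_{\ge0}$ and the isolation rates $q\in\mathbb R^N_{\ge0}$ satisfy

$$\dot y=\big(M(t)-\operatorname{diag}q(t)\big)y, \tag{1}$$

where $M$ is bounded, measurable, and Metzler (its off-diagonal entries are nonnegative). Vector and matrix inequalities are entrywise.

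The SIQR model of [1] has $y=(x^{\rm a},x^{\rm s})$ and $M(t)=\mathcal M(s(t),\beta(t))$, with

$$\mathcal M(s,\beta)=\begin{pmatrix}\beta^{\rm a}\operatorname{diag}(s)A-(\epsilon+r^{\rm a})I&\beta^{\rm s}\operatorname{diag}(s)A\\ \epsilon I&-r^{\rm s}I\end{pmatrix}.$$

Here $A\ge0$ is the infection flow matrix, $\beta$ holds the transmission rates, $\epsilon$ is the symptom onset rate, and $r^{\rm a},r^{\rm s}$ are recovery rates. The susceptible fractions $s(t)$ are nonincreasing.

Fix $H\ge2$, and put $t_m=m\Delta$ and $I_m=[t_m,t_{m+H})$.

**Assumption 1 (Forecasts).** At $t_m$ the controller receives a measurable Metzler forecast $M_m(\cdot)$ with $M\le M_m\le\bar M$ on $I_m$. The envelope $\bar M(\cdot)$ is bounded, measurable, and independent of the control.

Exact forecasts for a linear model give $M=M_m=\bar M$. For the nonlinear SIQR plant, take $M_m(t)=\mathcal M(s(t_m),\beta(t))$ and $\bar M(t)=\mathcal M(s(0),\beta(t))$. Upper envelopes may replace $\beta$.

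### B. A Convex Certificate for Exponential Decay

For $C>1$, write $L=\log C$, $\ell=L/2$, and

$$F_i(t,z)=\alpha+\sum_jM_{ij}(t)e^{z_j-z_i}.$$

Each $F_i$ is convex in $z$ and nondecreasing in $M$.

**Definition 1.** A locally square-integrable control $q$ is *$(C,\alpha)$-certified for $M$* on an interval if some measurable $z(t)\in[-\ell,\ell]^N$ satisfies

$$\dot z\ge F(t,z)-q \tag{2}$$

there, in the sense of distributions.

Thus $z-\int(F-q)$ is nondecreasing, and $z$ may jump upward. We take $z$ right-continuous. For constant $q$ and constant irreducible $M$, the logarithm of the Perron vector is a certificate, for a suitable $C$, whenever $\lambda_{\max}(M-\operatorname{diag}q)\le-\alpha$. Condition (2) extends this spectral condition by accounting for changes in the weight vector.

**Proposition 1.** If $q$ is $(C,\alpha)$-certified for $M$ on $[0,\infty)$, then every solution of (1) satisfies

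$$\|y(t)\|_\infty\le Ce^{-\alpha(t-t')}\|y(t')\|_\infty,\qquad t\ge t'\ge0. \tag{3}$$

Conversely, suppose $q$ is bounded and all solutions satisfy (3) with constants $(C_0,\alpha_0)$. Let $\alpha<\alpha_0$, and let $d>0$ be an upper bound on all $q_i-M_{ii}-\alpha$. Then $q$ is $(C,\alpha)$-certified whenever $C\ge C_0\max\{1,d/(\alpha_0-\alpha)\}$.

*Proof.* Let $\Psi\ge0$ be the transition matrix of $M+\alpha I-\operatorname{diag}q$. By (2), $v=e^z$ satisfies $\dot v\ge(M+\alpha I-\operatorname{diag}q)v$, so $v(t)\ge\Psi(t,t')v(t')$. Hence $\Psi(t,t')\mathbf 1\le C\mathbf 1$, which is (3).

For the converse, set $v(t)=\Psi(t,0)\mathbf 1+d\int_0^t\Psi(t,t')\mathbf 1\,dt'$. Then $\dot v=(M+\alpha I-\operatorname{diag}q)v+d\mathbf 1$. In particular $\dot v_i\ge-d(v_i-1)$, so $v\ge\mathbf 1$. The bound $\Psi(t,t')\mathbf 1\le C_0e^{-(\alpha_0-\alpha)(t-t')}\mathbf 1$ gives $v\le C\mathbf 1$. Take $z=\log v-\ell\mathbf 1$. ∎

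### C. Cost and Benchmark

We use the control effort of [1],

$$J_T(q)=\frac\rho2\int_0^T\sum_iw_iq_i^2\,dt,\qquad W=\sum_iw_i,$$

with $\rho,w_i>0$. The population weights of [1] give $W=2$ for any number of regions.

A control is *admissible* if $0\le q_i\le B$ and $q_i(t+\Delta)-q_i(t)\le\delta$ almost everywhere. Here $B>0$, and $\delta\in(0,\infty]$ is a rate limit. Fix $C>1$ and $\alpha>0$. A *benchmark* is an admissible control $q^*$ that is $(C,\alpha)$-certified for $\bar M$ on $[0,\infty)$. It may depend on the entire future.

**Assumption 2.** A benchmark exists.

**Remark 1 (Isolation burden).** The cost in [1] also includes the isolated fractions $k_i$, where $\dot k_i=q_i^{\rm a}x_i^{\rm a}+q_i^{\rm s}x_i^{\rm s}-r^{\rm q}k_i$. Under (3) with a positive rate,

$$r^{\rm q}\int_0^\infty k_i\,dt\le k_i(0)+2C\|q\|_\infty\|y(0)\|_\infty/\alpha.$$

This term is bounded independently of $T$ and does not affect average costs.

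### D. Finite-Horizon MPC Formulation

Let $\mathcal K_m$ be the set of *plans* $(q,z)$ on $I_m$ such that $q$ is admissible and $z$ is a $(C,\alpha)$ certificate of $q$ for $M_m$. No initial or terminal condition is imposed. Each controller selects a plan $(q^m,z^m)\in\mathcal K_m$ at $t_m$ and phases it in.

A *taper* is a concave increasing $C^1$ function $\vartheta$ on $[0,\tau]$ with $\vartheta(0)=0$ and $\vartheta(\tau)=1$. Extend it by $0$ on the left and $1$ on the right, and define

$$\Theta_0\equiv1,\qquad\Theta_m(t)=\vartheta(t-t_m)\quad(m\ge1),\qquad\psi_m=\Theta_m-\Theta_{m+1}.$$

On $[0,\infty)$ the $\psi_m$ are nonnegative, Lipschitz, and sum to one. Each vanishes outside $I_m$.

**Controller I (equal cost).** Take $\vartheta(t)=t/\tau$. Choose $(q^m,z^m)$ to minimize $\int_{I_m}\psi_m\sum_iw_iq_i^2\,dt$ over $\mathcal K_m$. Apply $q=\sum_m\psi_mq^m$.

**Controller II (equal rate).** Take $\vartheta(t)=\sin\omega t$, where $\omega=\pi/(2\tau)$. Then

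$$E_m(t)=\big(\Theta_m(t),-\dot\Theta_m(t)/\omega\big)\in\mathbb R^2\quad\text{satisfies}\quad|E_m(t)|\le1. \tag{4}$$

Identify a plan with $x=(q,\omega z)$, which gives a vector in $\mathbb R^2$ for each compartment and time. For a candidate $x_m$, define on $I_m$, compartment by compartment,

$$P_m=P_{m-1}+E_m\cdot(x_m-x_{m-1}),\qquad g_m=x_m-P_mE_{m+1}. \tag{5}$$

The stored quantities $x_{m-1},P_{m-1},g_{m-1}$ are read as zero outside $I_{m-1}$, and everywhere if $m=0$. Choose $x_m\in\mathcal K_m$ to solve the variational inequality

$$\int_{I_m}\sum_iw_i\,(g_{m,i}-g_{m-1,i})\cdot(x_i-x_{m,i})\,dt\ge0\qquad\forall x\in\mathcal K_m. \tag{6}$$

Apply $q=\max\{P_m,0\}$ on $[t_m,t_{m+1})$.

**Remark 2 (Origin of the design).** Suppose the successive plans were conditional expectations of the clairvoyant plan $x^*=(q^*,\omega z^*)$. By (4), $P_m$ would be a martingale transform with multipliers of norm at most one. Its mean square would be at most $\mathbb E|x^*|^2\le\mathbb E(q^*)^2+\omega^2\ell^2$. Condition (6) secures the time-integrated form of this bound without a probabilistic model.

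## III. THEORETICAL GUARANTEES

Feasibility and decay hold however the plans are selected. The selection rules matter only for the cost.

### A. Recursive Feasibility

**Theorem 1.** Under Assumptions 1 and 2, the problems defining both controllers have a solution at every step.

*Proof.* Since $M_m\le\bar M$, the set $\mathcal K_m$ contains the restriction of any benchmark and its certificate. It is convex and bounded in $L^2$. It is closed because (2) passes to bounded almost-everywhere limits. The continuous convex objective of Controller I therefore attains its minimum.

For Controller II, the map $x_m\mapsto g_m-g_{m-1}$ is continuous and affine. Its linear part sends $u$ to $u-(E_m\cdot u)E_{m+1}$, and (4) gives

$$|u|^2-(E_m\cdot u)(E_{m+1}\cdot u)\ge0.$$

So the map is monotone. A variational inequality with a continuous monotone map on a nonempty closed bounded convex subset of a Hilbert space has a solution [17, Ch. III]. ∎

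### B. Closed-Loop Stability and Cost

**Lemma 1 (Blending).** Let Assumption 1 hold, let $\nu=\vartheta'(0)$, and take any $(q^m,z^m)\in\mathcal K_m$. Put

$$\bar q=\sum_m\psi_mq^m,\qquad z=\sum_m\psi_mz^m,\qquad e=\sum_m\dot\psi_mz^m.$$

Then $z\in[-\ell,\ell]^N$, $\|e\|_\infty\le\nu L$, and

$$\dot z\ge F(t,z)-\bar q+e \tag{7}$$

for the true matrix $M$. Moreover, $0\le\bar q_i\le B$ and $\bar q_i(t+\Delta)-\bar q_i(t)\le\delta+\nu B\Delta$.

*Proof.* Since $M\le M_m$, every plan satisfies (2) for $M$. The product rule and Jensen's inequality give (7). No boundary terms arise, because $\psi_m$ vanishes at the positive endpoints of $I_m$. The ranges of $z$ and $\bar q$ follow by convexity.

For $t\in(t_k,t_{k+1})$, the sequence $\dot\Theta_m(t)$ starts at zero, is nondecreasing and at most $\nu$ for $m\le k$, and is zero afterwards. Hence $\sum_m|\dot\psi_m|\le2\nu$, which bounds $e$.

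It also follows that the probability vectors $\psi(t)$ and $\psi(t+\Delta)$ are within $\nu\Delta$ in total variation. Their common mass contributes at most $\delta$ to the increment of $\bar q_i$. The rest contributes at most $\nu B\Delta$. ∎

**Theorem 2 (Equal cost).** Under Assumptions 1 and 2, the input of Controller I is $(C,\alpha-L/\tau)$-certified for $M$ on $[0,\infty)$. It lies in $[0,B]^N$ and obeys the rate limit $\delta+B/(H-1)$. For every benchmark $q^*$ and every sampling time $T$,

$$J_T(q)\le J_{T+\tau}(q^*).$$

*Proof.* Lemma 1 with $\nu=1/\tau$ gives all but the last claim. Let $T=t_{K+1}$ and $c(q)=\frac\rho2\sum_iw_iq_i^2$. Jensen's inequality and the optimality of each plan give

$$J_T(q)\le\sum_{m\le K}\int_{I_m}\psi_mc(q^m)\le\sum_{m\le K}\int_{I_m}\psi_mc(q^*)\le J_{T+\tau}(q^*).\qquad∎$$

Adding $L/\tau$ to every isolation rate would restore the rate $\alpha$, but generally at a cost of order $1/\tau$. The next lemma removes that first-order term.

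**Lemma 2 (Pathwise inequality).** Let $E_a,\dots,E_{b+1}\in\mathbb R^2$ have norm at most one, and let $x_a,\dots,x_b,x^*\in\mathbb R^2$. Define $P_m,g_m$ by (5), starting from $x_{a-1}=0$, $P_{a-1}=0$, $g_{a-1}=0$. Then

$$\big(P_b+E_{b+1}\cdot(x^*-x_b)\big)^2\le|x^*|^2-2\sum_{m=a}^b(g_m-g_{m-1})\cdot(x^*-x_m). \tag{8}$$

*Proof.* Put $x_{b+1}=x^*$, define $P_{b+1}$ by (5), and let $d_m=x_m-x_{m-1}$. For $a\le m\le b+1$,

$$\begin{aligned}(P_m^2-|x_m|^2)-(P_{m-1}^2-|x_{m-1}|^2)&=(E_m\cdot d_m)^2-|d_m|^2-2g_{m-1}\cdot d_m\\&\le-2g_{m-1}\cdot d_m.\end{aligned}$$

Summing gives $P_{b+1}^2\le|x^*|^2-2\sum_{m=a}^bg_m\cdot(x_{m+1}-x_m)$. Summation by parts turns this into (8). ∎

**Theorem 3 (Equal rate).** Under Assumptions 1 and 2, the input of Controller II is $(C,\alpha)$-certified for $M$ on $[0,\infty)$, so the closed loop satisfies (3). The input lies in $[0,B+\omega L]^N$ and obeys the rate limit $\delta+\omega(B\Delta+2L)$. For every benchmark $q^*$ and every sampling time $T$,

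$$J_T(q)\le J_{T+\tau}(q^*)+\frac{\pi^2}{32}\,\rho W\Big(\frac{\log C}{\tau}\Big)^2(T+\tau). \tag{9}$$

*Proof. Decay.* Let $t\in(t_k,t_{k+1})$. The windows containing $t$ have indices $a\le m\le k$, where $a=\max\{0,k-H+1\}$. Since $E_{k+1}(t)=0$, summation by parts gives

$$P_k=\sum_{m=a}^k(E_m-E_{m+1})\cdot x_m=\sum_{m=a}^k(\psi_mq^m-\dot\psi_mz^m)=\bar q-e.$$

Thus $q=\max\{\bar q-e,0\}\ge\bar q-e$, and (7) shows that $z$ certifies $q$. The input and rate bounds follow from Lemma 1 with $\nu=\omega$.

*Cost.* Let $T=t_{K+1}$, so that $T+\tau=t_{K+H}$. Let $z^*$ certify $q^*$, and put $x^*=(q^*,\omega z^*)$. At each $t<T+\tau$, apply Lemma 2 to each compartment, with $a$ as above and $b=\min\{k,K\}$.

For $t<T$, the left side of (8) is $P_k^2\ge q^2$. For $t\ge T$, it is nonnegative. Multiply by $w_i$, sum over $i$, and integrate:

$$\begin{aligned}\int_0^T\sum_iw_iq_i^2\le{}&\int_0^{T+\tau}\sum_iw_i|x_i^*|^2\\&-2\sum_{m=0}^K\int_{I_m}\sum_iw_i(g_{m,i}-g_{m-1,i})\cdot(x_i^*-x_{m,i}).\end{aligned}$$

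The restriction of $x^*$ to $I_m$ belongs to $\mathcal K_m$, so every integral in the last sum is nonnegative by (6). Finally, $|x_i^*|^2\le(q_i^*)^2+\omega^2\ell^2$ and $\omega^2\ell^2/2=\pi^2L^2/(32\tau^2)$. ∎

### C. Robustness

Assumption 1 already covers conservative forecasts. They leave the decay guarantees intact, and the cost is then compared with plans certified for the envelope $\bar M$.

The proofs also cover inexact computation. Any feasible plans preserve decay. If the left side of (6) is only bounded below by $-\varepsilon$, then (9) increases by $\rho\varepsilon$ per step.

## IV. LOWER BOUNDS

In this section (1) is linear, forecasts are exact, and $\delta=\infty$. A *history* is a function $M(\cdot)$. A *causal controller* is any deterministic rule that chooses a square-integrable $q\ge0$ on $[t_m,t_{m+1})$ from $y(0)$ and the history on $[0,t_{m+H})$. It may know the family of possible histories, and it need not respect the bound $B$.

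An *SIR history* has the form $M(t)=A(t)-rI$, with $A(t)\ge0$ and a fixed $r>\alpha$. Equivalently, $\tilde M=M+\alpha I$ is Metzler with diagonal at least $-R$, where $R=r-\alpha$. We list only the nonzero entries of $\tilde M$.

Node $i$ is *fed by* node $j$ if $\tilde M_{ij}=R$, $\tilde M_{ii}=-R$, and $\tilde M_{jj}=0$. Over a feeding phase of length $\eta$, variation of constants gives

$$v_i(\text{end})\ge(1-e^{-R\eta})\,e^{-\int(q_i+q_j)}\,v_j(\text{start}). \tag{10}$$

This holds for $v=e^{\alpha t}y$, and for $v=e^z$ when $z$ is a certificate.

All phases below begin at sampling instants. An input applied more than $\tau$ before a phase begins therefore cannot depend on that phase.

### A. Loss of Decay Rate

**Theorem 4.** Fix $C,\alpha,r,B,\Delta$, and $\varepsilon>0$. There is $\eta>0$ with the following property. For every $H\ge2$ and $\Lambda\ge1$, one can choose $N$ and the weights so that, for every causal controller and every $y(0)>0$, some SIR history has a benchmark $q^*$ for which

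$$\limsup_{T\to\infty}\frac{J_T(q)}{J_T(q^*)}\le\Lambda\quad\Longrightarrow\quad\limsup_{t\to\infty}\frac{\log\|y(t)\|_\infty}{t}\ge-\alpha+\frac{L-\varepsilon}{\tau+4\eta}.$$

*Proof.* Choose a multiple $\eta$ of $\Delta$ with $L/\eta\le\min\{R,B\}$ and $(1-e^{-R\eta})^2\ge e^{-\varepsilon/2}$. Take $n$ cities of weight $1$ and $n$ hubs of weight $w$. Cycle $j\ge1$ has a selected index $i_j$, with $i_0=1$, and five phases.

| Phase | Length | Dynamics |
|---|---|---|
| 1 | $\eta$ | Every hub is fed by city $i_{j-1}$. |
| 2 | $\eta$ | Every city has diagonal entry $-R$. |
| 3 | $\eta$ | Every city is fed by its own hub. |
| 4 | $\tau$ | $\tilde M=0$. |
| 5 | $\eta$ | City $i_j$ has diagonal entry $L/\eta$. |

*Benchmark.* Apply the rate $L/\eta$ to hub $i_j$ in phase 2, and nothing else. The certificate equals $\ell$ except at hub $i_j$ and city $i_j$. Those two entries fall linearly to $-\ell$ in phase 2, stay there, and rise linearly to $\ell$ in phase 5. This satisfies (2) and costs $\rho wL^2/(2\eta)$ per cycle.

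*Causal controller.* Its input in phases 1–3 does not depend on $i_j$. Select as $i_j$ the hub that receives the least total input in those phases. By (10), the value of $e^{\alpha t}y$ at the selected city is multiplied by at least $e^{L-\varepsilon/2-X_j}$ from the end of one cycle to the end of the next, where

$$X_j=\int_{\text{cycle }j}\sum_{\rm cities}q_i+\frac1n\int_{\text{phases 1–3}}\sum_{\rm hubs}q_i.$$

The Cauchy–Schwarz inequality gives

$$X_j^2\le\Big(n(\tau+4\eta)+\frac{3\eta}{nw}\Big)\int_{\text{cycle }j}\sum_iw_iq_i^2.$$

Under the budget condition, the upper limit of the averages of $X_j$ is therefore at most

$$L\sqrt{\Lambda\big(nw(\tau+4\eta)/\eta+3/n\big)}.$$

Take $n$ large and then $w$ small to make this at most $\varepsilon/2$. Dividing by the cycle length gives the claim. ∎

**Remark 3 (Warning time).** By Theorem 2, $\tau>L/\alpha$ suffices for decay at no extra cost. If $\tau+4\eta<(L-\varepsilon)/\alpha$, no fixed multiple of the budget prevents growth on all networks. Since $\eta$ stays bounded as $\alpha\downarrow0$, the threshold $L/\alpha$ is sharp in that limit.

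### B. Extra Cost and the Sharp Constant

Fix the weights and a family of histories, each of which has a benchmark. Define

$$\mathrm{Reg}=\inf\ \sup_{M,\,q^*}\ \limsup_{T\to\infty}\frac{J_T(q)-J_T(q^*)}T.$$

The infimum is over causal controllers that are $(C,\alpha)$-certified on every history of the family. Let $c_H(C)$ be the supremum of $\tau^2\mathrm{Reg}/(\rho WL^2)$ over all dimensions, weights, and families of SIR histories.

**Theorem 5.** Fix $\alpha,r,B,\Delta$. Then $c_H(C)\le\pi^2/32$ for all $H\ge2$ and $C>1$. Moreover,

$$\liminf_{H\to\infty}c_H(C)\ge\frac18\quad\text{for all }C>1,\qquad\lim_{C\downarrow1}\ \liminf_{H\to\infty}c_H(C)=\frac{\pi^2}{32}.$$

Three regions suffice for both lower bounds.

*Proof.* The upper bound follows from Theorem 3. For the lower bounds, we use cycles that end either with or without a surge. Suppose that, after any past, the controller's excess cost in a cycle, averaged over the two endings, is at least $D$. Always choosing the worse ending then forces an excess of at least $D$ per cycle.

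*Construction.* Set $\rho=1$ and measure time in units of $\tau$. This multiplies rates by $\tau$ and $\mathrm{Reg}$ by $\tau^2$. The sampling period becomes $1/(H-1)$, and $R$ and $B$ grow linearly in $H$.

Fix $\theta\in[0,\pi/2)$ and define, by continuity at $\theta=0$,

$$\kappa=\frac\theta{\sin\theta},\qquad p=\kappa\ell,\qquad f(t)=\theta\tan\theta t,\qquad h(t)=\kappa\sec\theta t,$$

$$S=\int_0^1\sec^2\theta t\,dt=\frac{\tan\theta}\theta.$$

Then $\kappa S=\sec\theta$, and $h\ge f$ on $[0,1]$.

The weights are $(1,w,w)$ with $w=H^{-1/2}$. Choose multiples $\sigma\sim H^{-1/4}$ and $\eta\sim H^{-3/4}$ of the sampling period. Then $w/\sigma\to0$, $\eta/w\to0$, and $R\eta\to\infty$. Time $t$ is counted from the start of phase 3.

| Phase | Length | Dynamics |
|---|---|---|
| 1 | $\sigma$ | $\tilde M_{22}=p/w+\ell/\sigma$ and $\tilde M_{11}=-R$. |
| 2 | $\eta$ | Node 1 is fed by node 2. |
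| 3 | $1$ | $\tilde M_{13}=e^\ell f(t)$, $\tilde M_{11}=\ell h(t)-f(t)$, and $\tilde M_{22}=-R$. |
| 4 | $\eta$ | $\tilde M_{11}=L/\eta$ with a surge, and $0$ without. |

*Benchmark.* Put $\chi=-1$ with a surge and $\chi=1$ without. Keep $z_3=-\ell$, and start each cycle at $z_1=\ell$, $z_2=-\ell$. Controls not specified are zero.

1. Apply $q_2=p/w-\chi\ell/\sigma$. Move $z_2$ linearly to $\chi\ell$ and $z_1$ linearly to $-\ell$.
2. Let $z_1$ jump to $\chi\ell$, and hold both entries.
3. Hold $z_1$ by applying $q_1=\ell h+f(e^{-\chi\ell}-1)\ge\ell(h-f)\ge0$. Move $z_2$ linearly to $-\ell$.
4. Move $z_1$ linearly to $\ell$.

For large $H$, this control is admissible and (2) holds. Since $\int_0^1h^2=\kappa^2S$ and $\int_0^1f^2=\theta^2(S-1)$, its cost averaged over $\chi$ is

$$\frac{p^2\sigma}{2w}+\frac{\ell^2}2\big(\kappa^2S+\theta^2(S-1)\big)+\mathcal E_\theta(\ell)+o(1). \tag{11}$$

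Here $o(1)$ refers to $H\to\infty$. The error $\mathcal E_\theta(\ell)$ comes from replacing $e^{-\chi\ell}-1$ by $-\chi\ell$. It is independent of $H$, is $O(\ell^3)$ as $\ell\to0$ for fixed $\theta$, and vanishes if $\theta=0$.

*Causal controller, phases 1–2.* Its input here is the same for both endings. Let $z$ certify its run on a history that has a surge in this cycle. Let $\xi$ be the value of $z_2$ at the end of phase 1, and let $\zeta=z_1(0)$.

In phase 1, (2) gives $\int q_2\ge p\sigma/w-\xi$. In phase 2, (10) gives $\int(q_1+q_2)\ge\xi-\zeta-o(1)$. Using $\frac{w_i}2q_i^2\ge pq_i-\frac{p^2}{2w_i}$ and $\eta/w\to0$, the two phases cost at least

$$\frac{p^2\sigma}{2w}-p\zeta-o(1). \tag{12}$$

*Causal controller, phases 3–4.* In phase 3, $z_3\ge-\ell$ gives

$$\dot z_1\ge\ell h+f(e^{-z_1}-1)-q_1\ge\ell h-fz_1-q_1.$$

Multiply by $\sec\theta t$ and integrate:

$$\int_0^1q_1\sec\theta t\,dt\ge\zeta+pS-z_1(1)\sec\theta.$$

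The surge forces $z_1(1)\le-\ell+\int_1^{1+\eta}q_1\,dt$. Since $\ell\sec\theta=pS$,

$$\int_0^1q_1\sec\theta t\,dt+\sec\theta\int_1^{1+\eta}q_1\,dt\ge\zeta+2pS.$$

Apply $\frac12q_1^2\ge\lambda q_1-\frac12\lambda^2$ with $\lambda=2p\sec(\theta\min\{t,1\})$. With a surge, phases 3–4 cost at least $2p\zeta+2p^2S-o(1)$. Without one, they cost at least zero.

Averaging and adding (12) cancels $\zeta$. The controller's mean cost is thus at least $p^2\sigma/(2w)+p^2S-o(1)$, uniformly over controllers and pasts.

*Conclusion.* Subtract (11) and use $(\kappa^2-\theta^2)S=\theta\cot\theta$. We may take

$$D=\frac{L^2}8\big(\theta^2+\theta\cot\theta\big)-\mathcal E_\theta(\ell)-o(1).$$

Both $W$ and the cycle length tend to $1$. The choice $\theta=0$ gives $1/8$ for every $C$. Letting $H\to\infty$, then $C\downarrow1$, and then $\theta\uparrow\pi/2$ gives $\pi^2/32$. ∎

### C. Fixed Networks with Scalar Transmission

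Let $M(t)=M^\circ+b(t)G$, where $M^\circ$ is irreducible Metzler with $\lambda_{\max}(M^\circ)=-\alpha$. Assume that $G\ge0$, $G\ne0$, and $M^\circ+bG$ is Metzler for small $|b|$. This covers the linearized SIQR model on a strongly connected network with $s(0)>0$ and $\beta(t)=(1+b(t))\beta^\circ$. Here $\beta^\circ>0$ is a transmission level at which the uncontrolled decay rate is $\alpha$.

Measure each compartment in units of the right Perron vector of $M^\circ$, so that $M^\circ\mathbf 1=-\alpha\mathbf 1$. This scaling preserves the form (1). Let $\mu$ be the left Perron vector with $\mu^\top\mathbf 1=1$. Normalize $G$ by $\mu^\top G\mathbf 1=1$, and put $W'=(\sum_i\mu_i^2/w_i)^{-1}$.

**Theorem 6.** Fix such a network, its weights, $C$, $B$, and $\Delta$. In these units there are, for all large $H$, families of histories with $|b(t)|\le2L/\tau$ such that

$$\liminf_{H\to\infty}\tau^2\,\mathrm{Reg}\ge\frac{\rho W'L^2}{240}.$$

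*Proof.* A cycle has four phases of length $\tau$, in which $\tau b$ equals $L$, then $0$, then $L$ (surge) or $0$, and finally $-2L$. As before, it suffices to bound the excess cost averaged over the two cases.

*Causal controller.* In one phase, let $u,v$ be right and left Perron vectors of $M^\circ+bG$ with $v^\top u=1$. Put $\mu_i'=u_iv_i$. The Perron root is simple, so it equals $-\alpha+b+O(\tau^{-2})$, and $\mu'=\mu+O(1/\tau)$.

The convex function $z\mapsto\mu'^\top F(z)$ has zero gradient at $z=\log u$. Hence $\mu'^\top F(z)\ge b-O(\tau^{-2})$ for all $z$.

Let $a_j$ be the integral of $\mu^\top q$ over phase $j$ in the surge case. Multiply (2) by $\mu'^\top$ and integrate over phases 1–3. Since $\mu^\top z$ varies by at most $L$,

$$a_1+a_2+a_3\ge L-O(1/\tau).$$

Phase $j$ costs at least $\rho W'a_j^2/(2\tau)$, and the input in phase 1 is common to both cases. In units of $\rho W'/(2\tau)$, the mean cost is therefore at least

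$$a_1^2+\tfrac12(a_2^2+a_3^2)\ge\tfrac15(a_1+a_2+a_3)^2\ge\tfrac15L^2-o(1).$$

*Benchmark.* Fix $0<\varepsilon<L/6$. In phases 1–3 apply $q_i=aW'\mu_i/(w_i\tau)$, where $a=L/3+\varepsilon$ with a surge and $a=\varepsilon$ without. In phase 4 take $a=0$.

In each phase, the closed-loop Perron vector is $u=\mathbf 1+O(1/\tau)$, and its root is $-\alpha+b-a/\tau+O(\tau^{-2})$. Take $z=\log u+\xi(t)\mathbf 1$, starting from $\xi=-\ell+\varepsilon/2$. In phases 1–3, let $\dot\xi$ equal that root plus $\alpha$. In phase 4, return $\xi$ linearly to its starting value, which the rate $-2L/\tau$ permits. At phase changes, raise $\xi$ by $O(1/\tau)$ so that $z$ jumps only upward.

Then $|\xi|\le\ell-\varepsilon/2+O(1/\tau)$, so $z$ is a certificate for large $H$. In the same units, the mean cost is $L^2/6+O(\varepsilon)$.

The gap per cycle is at least $\frac{\rho W'}{2\tau}\big(L^2/30-O(\varepsilon)-o(1)\big)$. Divide by $4\tau$, and let $H\to\infty$ and then $\varepsilon\to0$. ∎

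## V. CONCLUSIONS

Against a certified clairvoyant plan, a warning time $\tau$ costs at most $(\log C)/\tau$ in decay rate at equal effort. At equal decay rate, and with headroom $O(1/\tau)$, it costs at most $\frac{\pi^2}{32}\rho W(\log C)^2/\tau^2$ in average effort. Neither universal constant can be lowered. The two controllers need no terminal set and solve one convex program or one monotone variational inequality per step.

**Limitations & future work.** The controllers replace the stage-wise spectral constraint of [1] by (2), and they need an isolation input for every infected compartment. Their inputs vary within a sampling period, so the window problems are infinite-dimensional. We have not analyzed their discretization or tested them numerically. The benchmark excludes plans that rely on acquired immunity. For a fixed $C$, the optimal asymptotic constant is located only between $1/8$ and $\pi^2/32$.

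## REFERENCES

[1] M. Talaei, A. Olshevsky, L. F. White, and I. Ch. Paschalidis, "Network epidemic control via model predictive control: Extended version," arXiv:2604.13357, 2026.

[2] V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, and G. J. Pappas, "Optimal resource allocation for network protection against spreading processes," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 1, 2014.

[3] Q. Ma, Y.-Y. Liu, and A. Olshevsky, "Optimal fixed lockdown for pandemic control," *IEEE Trans. Autom. Control*, vol. 69, no. 7, 2024.

[4] N. J. Watkins, C. Nowzari, and G. J. Pappas, "Robust economic model predictive control of continuous-time epidemic processes," *IEEE Trans. Autom. Control*, vol. 65, no. 3, 2020.

[5] J. Köhler, L. Schwenkel, A. Koch, J. Berberich, P. Pauli, and F. Allgöwer, "Robust and optimal predictive control of the COVID-19 outbreak," *Annu. Rev. Control*, vol. 51, 2021.

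[6] L. R. Melhani *et al.*, "Optimal control of pandemic dynamics via model predictive control: A health-economic trade-off analysis," arXiv:2607.11306, 2026.

[7] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *Proc. Int. Green Computing Conf.*, 2012.

[8] N. Chen, J. Comden, Z. Liu, A. Gandhi, and A. Wierman, "Using predictions in online optimization: Looking forward with an eye on the past," in *Proc. ACM SIGMETRICS*, 2016.

[9] Y. Lin, G. Goel, and A. Wierman, "Online optimization with predictions and non-convex losses," arXiv:1911.03827.

[10] Y. Li, G. Qu, and N. Li, "Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit," arXiv:1801.07780.

[11] Y. Lin, Y. Hu, G. Shi, H. Sun, G. Qu, and A. Wierman, "Perturbation-based regret analysis of predictive control in linear time varying systems," in *Proc. NeurIPS*, 2021.

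[12] L. Schwenkel, A. Hadorn, M. A. Müller, and F. Allgöwer, "Linearly discounted economic MPC without terminal conditions for periodic optimal operation," arXiv:2205.03118.

[13] P. Colaneri, R. H. Middleton, Z. Chen, D. Caporale, and F. Blanchini, "Convexity of the cost functional in an optimal control problem for a class of positive switched systems," *Automatica*, vol. 50, no. 4, 2014.

[14] A. Rantzer and B. Bernhardsson, "Control of convex-monotone systems," in *Proc. IEEE CDC*, 2014.

[15] A. Rakhlin and K. Sridharan, "On equivalence of martingale tail bounds and deterministic regret inequalities," in *Proc. COLT*, 2017.

[16] D. J. Foster, A. Rakhlin, and K. Sridharan, "Online learning: Sufficient statistics and the Burkholder method," in *Proc. COLT*, 2018.

[17] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.
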